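\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Fine-grained Stability Bounds\\ for Stochastic Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient methods for stochastic bilevel optimization usually carry the inner variable over from one round to the next. Zhang, Chen, Gu, Gong and Zheng bounded the on-average argument stability of such methods. Their main theorem treats two-timescale stochastic gradient descent in the strongly convex, convex and nonconvex settings. We derive all six bounds of that theorem from two elementary lemmas: a Lipschitz estimate for one partial gradient step, and a pathwise comparison of two runs. The sum of the inner gradients, which is the main obstacle in earlier analyses, never has to be estimated. The proof needs no Lipschitz assumption on either objective, and it removes a factor exponential in the number of rounds from the convex and nonconvex bounds. We also treat the accompanying results on the generalization gap and on the single-timescale method.
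\end{abstract}

\section{Introduction}

This paper concerns the stability of first-order methods for the stochastic bilevel optimization (SBO) problem
\begin{equation}\label{eq:sbo}
\min_{x\in\R^{d_1}}\ \E_\xi\big[f(x,y^*(x);\xi)\big]
\qquad\text{s.t.}\qquad
y^*(x)\in\arg\min_{y\in\R^{d_2}}\E_\zeta\big[g(x,y;\zeta)\big],
\end{equation}
where $f$ and $g$ are differentiable, $\xi$ is a validation example and $\zeta$ is a training example. Nested problems of this kind go back to \citet{BM} and are now a standard model for hyperparameter tuning and meta learning \citep{Fra}.

Algorithmic stability controls generalization through the effect of replacing one example \citep{BE}. \citet{HRS} applied it to stochastic gradient descent (SGD), and \citet{LY} introduced the on-average notion used here, which gives bounds in terms of empirical risks. For SBO, \citet{Bao} proved upper bounds when the inner variable is reset in each round, and \citet{Wang} proved lower bounds for hyperparameter optimization methods. \citet{Ding} studied single-timescale SGD (SSGD) and two-timescale SGD (TSGD) without resetting. \citet{Zhang} then obtained risk-dependent bounds for these two methods, and \citet{ZY} carried that analysis over to minimax inner problems.

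Our target is the main result of \citet{Zhang}, their Theorem~3. It gives $l_1$ and $l_2$ stability bounds for TSGD when the two objectives are both strongly convex (SC-SC), both convex (C-C) or both possibly nonconvex (NC-NC). Our theorems are numbered as theirs, and the contributions are the following.
\begin{itemize}
\item We give a short proof of the TSGD theorem (Appendices~\ref{app:lemmas} and~\ref{app:tsgd}). It covers all the original step sizes, uses fewer hypotheses, and gives bounds no larger than the original ones, constants included.
\item We reprove the link between stability and generalization, and obtain the C-C bound for SSGD without convexity.
\item We observe that the original SC-SC statements are vacuous as printed, since no function on a Euclidean space is both Lipschitz and strongly convex. For TSGD we prove the bound with the Lipschitz hypothesis deleted. For SSGD we prove a nonvacuous version when $f$ and $g$ share a smoothness constant, and show that this version fails without that restriction.
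\end{itemize}

The argument differs from those of \citet{Ding} and \citet{Zhang} in three respects.\footnote{The arXiv version of \citet{Zhang} refers to appendices that it does not contain. Our comparison rests on the statements, and the descriptions of the proofs, in the main texts of the two papers.}
\begin{itemize}
\item \emph{The inner loop.} Both papers name the accumulation of inner gradients as the difficulty. We regard a round as a composition of partial gradient steps, so that Lipschitz constants multiply. The inner steps never read the validation set. They are therefore the same maps in both runs, even in a round that draws the replaced example.
\item \emph{The three settings.} One inequality, Lemma~\ref{lem:step}, covers every curvature and every step size. The settings differ only in the value of $\mu$ substituted into it.
\item \emph{The two notions of stability.} We unroll the recursion before taking expectations. The $l_1$ and $l_2$ bounds are then the first two moments of a single sum. This part adapts known single-level tools: the coupling of \citet{HRS}, the symmetry argument of \citet{LY}, and the expectation-variance decomposition of \citet{LSL}.
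\end{itemize}

\section{Problem Formulation}

Write $w=(x,y)$, and let $\|\cdot\|$ be the Euclidean norm. The validation set $D=\{\xi_1,\dots,\xi_{m_1}\}$ is an i.i.d.\ sample, independent of the training set. The outer population and empirical risks are
\[
R(w)=\E_\xi f(w;\xi),\qquad R_D(w)=\frac1{m_1}\sum_{i=1}^{m_1}f(w;\xi_i).
\]
We denote the output of a randomized algorithm by $A(D)$, leaving the training set implicit. Its generalization gap is $\operatorname{gap}(A)=\E[R(A(D))-R_D(A(D))]$, where $\E$ averages over all randomness.

\begin{definition}[Smoothness and H\"older continuity]
For $\alpha\in[0,1]$ and $\tau>0$, the gradient of $h$ is $(\alpha,\tau)$-H\"older if $\|\nabla h(w)-\nabla h(w')\|\le\tau\|w-w'\|^\alpha$ for all $w,w'$. When $\alpha=1$ we call $h$ $\tau$-smooth.
\end{definition}

\begin{definition}[Convexity in one variable]\label{def:convex}
For $\mu\in\R$, the function $h$ is $\mu$-convex in $y$ if
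\[
\langle y-y',\nabla_yh(x,y)-\nabla_yh(x,y')\rangle\ge\mu\|y-y'\|^2\qquad\text{for all }x,y,y'.
\]
The definition for $x$ is analogous.
\end{definition}

A jointly $\mu$-strongly convex function is $\mu$-convex in each variable. The same holds with $\mu=0$ for a convex function, and with $\mu=-\ell$ for any $\ell$-smooth function. Conversely, $\ell$-smoothness forces $\mu\le\ell$.

\begin{definition}[On-average argument stability, \citealp{LY}]
Let $D^{(i)}$ be $D$ with $\xi_i$ replaced by an independent copy $\tilde\xi_i$. Let $i$ be uniform on $\{1,\dots,m_1\}$ and independent of everything else. Put $\Delta=\|A(D)-A(D^{(i)})\|$, where the two runs share the training set and the internal randomness. Then $A$ is $l_1(\beta)$-stable if $\E\Delta\le\beta$, and $l_2(\beta^2)$-stable if $\E\Delta^2\le\beta^2$.
\end{definition}

\begin{assumption}[Outer and inner functions]\label{ass}
Each $f(\cdot;\xi)$ is nonnegative and $\ell_f$-smooth, and each $g(\cdot;\zeta)$ is $\ell_g$-smooth. We put $\ell=\max\{\ell_f,\ell_g\}$.
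\end{assumption}

\citet{Zhang} assume in addition that $f$ is $L_f$-Lipschitz and $g$ is $L_g$-Lipschitz. All conditions on $f$ and $g$, including convexity, are understood to hold for every example.

\section{Relationship between Generalization and Stability}

The results of this section are essentially those of \citet{LY}, applied to the pair $(x,y)$. The smooth case of the lemma appears in \citet{SST}. Proofs are in Appendix~\ref{app:gap}.

\begin{lemma}[Self-bounding]\label{lem:self}
If $f(\cdot;\xi)\ge0$ has an $(\alpha,\tau)$-H\"older gradient, then $\|\nabla f\|\le c_{\alpha,\tau}f^{\alpha/(1+\alpha)}$. Here $c_{\alpha,\tau}=(1+1/\alpha)^{\alpha/(1+\alpha)}\tau^{1/(1+\alpha)}$ for $\alpha>0$, and $c_{0,\tau}=\sup_\xi\|\nabla f(0;\xi)\|+\tau$. In particular, Assumption~\ref{ass} gives $\|\nabla f\|^2\le2\ell_ff$.
\end{lemma}

\begin{theorem}\label{thm:gap}
Let $\gamma>0$.

(I) If $A$ is $l_1(\beta)$-stable and $f$ is $L_f$-Lipschitz, then $|\operatorname{gap}(A)|\le L_f\beta$.

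(II) If $A$ is $l_2(\beta^2)$-stable and $f\ge0$ is $\ell_f$-smooth, then
\[
\operatorname{gap}(A)\le\frac{\ell_f}{\gamma}\,\E R_D(A(D))+\frac{\ell_f+\gamma}{2}\beta^2 .
\]

(III) If $A$ is $l_2(\beta^2)$-stable and $f\ge0$ has an $(\alpha,\tau)$-H\"older gradient, then
\[
\operatorname{gap}(A)\le\frac{c_{\alpha,\tau}^2}{2\gamma}\,\E\big[R(A(D))^{\frac{2\alpha}{1+\alpha}}\big]+\frac\gamma2\beta^2 .
\]
\end{theorem}

\section{Stability Analysis for SBO}

Both algorithms start at a fixed point $w_0$, perform rounds $k=1,\dots,K$, and return $w_K$. Each partial gradient is computed on an example drawn uniformly and independently from the relevant set. The validation index of round $k$ is $j_k$. Step sizes are deterministic and nonnegative, and $\eta=\max\{\eta_x,\eta_y\}$.

\medskip\noindent\textbf{A round of SSGD.} Put $u_k=w_{k-1}$, draw $\zeta$, and set
\[
w_k=u_k-\big(\eta_x\nabla_xf(u_k;\xi_{j_k}),\ \eta_y\nabla_yg(u_k;\zeta)\big).
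\]

\noindent\textbf{A round of TSGD.} Starting from $w_{k-1}$, make $T\ge1$ steps $(x,y)\mapsto(x,\,y-\eta_y\nabla_yg(x,y;\zeta))$, drawing $\zeta$ anew each time. Call the result $u_k$, and set
\[
w_k=u_k-\big(\eta_x\nabla_xf(u_k;\xi_{j_k}),\ 0\big).
\]

Let $r_k=\E R_D(u_k)$ be the empirical risk at the point where the $k$-th outer gradient is taken. This is how we read $E[R_{D_{m_1}}(x_k,y_k)]$ in \citet{Zhang}.\footnote{Their TSGD listing does not define $y_k$ without a superscript. The risk cannot be taken after the update. Take $K=m_1=1$, $g=0$, $x_0=0$, $\eta_x=1$ and $\xi=\pm1$, and let $f$ be the Huber loss of $x-\xi$ with threshold $1$. The output $x=\xi_1$ has zero empirical risk, yet $\E\Delta>0$.} All the bounds have a common form. We say that $A$ is \emph{stable with weights $b_1,\dots,b_K$} if
\begin{equation}\label{eq:weights}
\E\Delta\le\frac2{m_1}\sum_{k=1}^Kb_k
\qquad\text{and}\qquad
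\E\Delta^2\le\frac{8(m_1+K)}{m_1^2}\sum_{k=1}^Kb_k^2 .
\end{equation}
The bounds of \citet{Zhang} have exactly this form, with the larger constant $4e$ in place of $8$.

\subsection{Stability Analysis for SSGD}

\begin{theorem}\label{thm:ssgd}
Let Assumption~\ref{ass} hold, and suppose that $\|\nabla_yg\|\le L_g$ at the points visited by SSGD. Then SSGD is stable with weights $b_k=a\sqrt{2\ell_fr_k+L_g^2}$ in each of the following cases.

(I) The functions $f$ and $g$ are jointly $\mu_f$- and $\mu_g$-strongly convex, $\ell_f=\ell_g$, and $\eta_x=\eta_y=\eta$ satisfies
\begin{equation}\label{eq:window1}
2(\ell_f^2+\ell_g^2)\eta^2-4(\mu_f+\mu_g)\eta+1\le0 .
\end{equation}
Here $a=C$, the larger root of this quadratic.

(II) The step sizes satisfy $\eta\le\frac{c_1\ln K}{\sqrt2K\ell}$ for some $c_1>0$. Here $a=\frac{c_1K^{c_1-1}\ln K}{\sqrt2\,\ell}$.
\end{theorem}

\begin{remark}\label{rem:ssgd}
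These are the step sizes and weights of \citet[Theorem~2]{Zhang}, who express \eqref{eq:window1} through its two roots. Part (II) implies their C-C statement. Their SC-SC statement does not require $\ell_f=\ell_g$, but it holds for a trivial reason: strong convexity makes $\nabla_yg$ unbounded, whereas their Lipschitz assumption bounds it everywhere.

Part (I) is a nonvacuous substitute, and Appendix~\ref{app:ssgd} shows that it becomes false if $\ell_f=\ell_g$ is dropped. Another repair is to assume that the full gradient satisfies $\|\nabla g\|\le L_g$ at every possible output. For jointly strongly convex $g$, the same appendix then gives the bound for all $\ell_f$, $\ell_g$ and $\eta$, although with $1/\mu_g$ in place of $C$.
\end{remark}

\subsection{Stability Analysis for TSGD}

We now state the main theorem. Throughout, $q=\sqrt{1+T^2}$.

\begin{theorem}\label{thm:tsgd}
Under Assumption~\ref{ass}, TSGD is stable with weights $b_k=a_k\sqrt{2\ell_fr_k}$ in each of the following cases, where $c_1,c_2,c_4>0$ are arbitrary.

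(I) \emph{SC-SC.} The function $f$ is $\mu_f$-convex in $x$, the function $g$ is $\mu_g$-convex in $y$, with $\mu_f,\mu_g>0$, and
\begin{equation}\label{eq:window2}
2(1+T^2)\ell^2\eta^2-4(T\mu_g+\mu_f-T\ell)\eta+1-\frac{c_1\ln T}{K}\le0 .
\end{equation}
Here $a_k=C_1T^{c_1/2}$, where $C_1$ is the larger root of this quadratic.

(II) \emph{C-C.} The function $f$ is convex in $x$, the function $g$ is convex in $y$, and $\eta\le\frac{c_2\ln T}{qK\ell}$. Here $a_k=\frac{c_2T^{c_2}\ln T}{qK\ell}$.

(III) \emph{NC-NC.} The step sizes may vary, and those used in round $k$ are at most $\frac{c_4}{\ell k}$. Here
\[
a_k=\frac{c_4}{\ell k}\min\Big\{(K/k)^{c_4(T+1)},\ 2^{(K-k)/2}(K/k)^{c_4q}\Big\}.
\]
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\toprule
 & \citet[Theorem 3]{Zhang} & Theorem~\ref{thm:tsgd}\\
\midrule
$b_k/a_k$ & $\sqrt{2\ell_fr_k+T^2L_g^2}$ & $\sqrt{2\ell_fr_k}$\\
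Constant in the $l_2$ bound & $4e$ & $8$\\
$a_k$, SC-SC & $C_1T^{c_1/2}$ & $C_1T^{c_1/2}$\\
$a_k$, C-C & $2^{(K-k)/2}\,\frac{c_2T^{c_2}\ln T}{qK\ell}$ & $\frac{c_2T^{c_2}\ln T}{qK\ell}$\\
$a_k$, NC-NC & $\frac{c_4}{\ell}\,2^{(K-k)/2}(K/k)^{c_4c_5T^{c_6}q}$ & $\le\frac{c_4}{\ell k}\,2^{(K-k)/2}(K/k)^{c_4q}$\\
\bottomrule
\end{tabular}
\caption{The TSGD bounds written in the form \eqref{eq:weights}.}\label{tab}
\end{table}

\begin{remark}
Theorem~\ref{thm:tsgd} implies the original theorem, as Table~\ref{tab} shows entry by entry. Condition \eqref{eq:window2} is the original SC-SC step-size interval, whose endpoints are the roots of the quadratic. In the last row, $c_6$ is positive, and $c_5$ bounds the ratio of a sum $\sum_{j=a}^b$ to the integral $\int_a^b$. That ratio is at least $1$ for every positive monotone summand, so $c_5T^{c_6}\ge1$. The further condition $\eta_{y,t}\le c_3/(\ell_g(t+1))$ imposed there is not needed.
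\end{remark}

\begin{remark}
For fixed $T$, $c_2$ and $c_4$, the coefficients in (II) and (III) grow at most polynomially in $K$. This is not so in (I), here or in the original. For $T\ge2$, condition \eqref{eq:window2} forces $c_1\ln T/K\ge1-2/(1+T^2)\ge3/5$, so that $T^{c_1/2}\ge e^{3K/10}$.
\end{remark}

\section{Conclusion}

The stability of warm-started bilevel SGD reduces to the Lipschitz constant of one partial gradient step. Multiplying these constants handles the inner loop in all three settings, and a single-level coupling argument does the rest. Together with Theorem~\ref{thm:gap}(II), this gives generalization bounds for TSGD that require no Lipschitz assumption on either objective.

\appendix

\section{Proofs of Lemma~\ref{lem:self} and Theorem~\ref{thm:gap}}\label{app:gap}

\begin{proof}[Proof of Lemma~\ref{lem:self}]
For $\alpha=0$, use the triangle inequality. For $\alpha>0$, moving a distance $t$ from $w$ against the gradient gives
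$0\le f(w)-t\|\nabla f(w)\|+\tau t^{1+\alpha}/(1+\alpha)$. Take $t=(\|\nabla f(w)\|/\tau)^{1/\alpha}$ and rearrange.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Put $w=A(D)$, $w'=A(D^{(i)})$ and $h=f(\cdot;\xi_i)$. The point $w'$ has the law of $w$ and is independent of $\xi_i$. Hence $\operatorname{gap}(A)=\E[h(w')-h(w)]$, which gives (I). For (II), take expectations in
\[
h(w')-h(w)\le\|\nabla h(w)\|\Delta+\frac{\ell_f}2\Delta^2\le\frac{\ell_f}{\gamma}h(w)+\frac{\ell_f+\gamma}2\Delta^2 .
\]
For (III), let $\theta=\alpha/(1+\alpha)$. We claim that
\[
h(w')-h(w)\le c_{\alpha,\tau}h(w')^\theta\Delta\le\frac{c_{\alpha,\tau}^2}{2\gamma}h(w')^{2\theta}+\frac\gamma2\Delta^2 .
\]
The first inequality needs proof only if $h(w)<h(w')$. In that case, follow the segment from $w$ towards $w'$ until $h$ first reaches the value $h(w')$. Along this piece, Lemma~\ref{lem:self} gives $\|\nabla h\|\le c_{\alpha,\tau}h(w')^\theta$, and the claim follows. Since $2\theta\le1$, Jensen's inequality in $\xi_i$ gives $\E[h(w')^{2\theta}]\le\E[R(w')^{2\theta}]=\E[R(w)^{2\theta}]$.
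\end{proof}

\section{Two Lemmas}\label{app:lemmas}

\begin{lemma}[One partial gradient step]\label{lem:step}
Let $h$ be $\ell$-smooth and $\mu$-convex in $y$, and let $\eta\ge0$. Then $S(x,y)=(x,\,y-\eta\nabla_yh(x,y))$ is Lipschitz with constant
\[
\sqrt{1+\eta(\ell-\mu)+\eta^2\ell^2}.
\]
If $\mu=\ell$ and $\eta\ell\le2$, then $S$ is $1$-Lipschitz. The same holds with $x$ and $y$ exchanged.
\end{lemma}

\begin{proof}
Given $w=(x,y)$ and $w'=(x',y')$, put $v=w-w'$ and $z=(0,y-y')$. Expanding the square gives
\[
\|S(w)-S(w')\|^2\le(1+\eta^2\ell^2)\|v\|^2-2\eta\langle z,\nabla h(w)-\nabla h(w')\rangle .
\]
If $z=0$ we are done, since $\mu\le\ell$. Otherwise let $p=w'+tz$ with $t=\|v\|^2/(2\|z\|^2)$. This point has the same $x$-component as $w'$. It is also equidistant from $w$ and $w'$, because $\|v-tz\|^2=\|v\|^2-2t\|z\|^2+t^2\|z\|^2=t^2\|z\|^2$. Using convexity from $w'$ to $p$ and smoothness from $p$ to $w$, we get
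\[
\langle z,\nabla h(p)-\nabla h(w')\rangle+\langle z,\nabla h(w)-\nabla h(p)\rangle
\ge\mu t\|z\|^2-\ell t\|z\|^2=-\frac{\ell-\mu}2\|v\|^2 .
\]
This proves the first claim.

If $\mu=\ell$, the equality case of Cauchy--Schwarz in Definition~\ref{def:convex} gives $\nabla_yh(x,y)=\ell y+c(x)$. By smoothness, $\|\ell b+c(x)-c(x')\|^2\le\ell^2\|b\|^2+\ell^2\|x-x'\|^2$ for all $b\in\R^{d_2}$. So the linear function $b\mapsto\langle b,c(x)-c(x')\rangle$ is bounded above, and $c$ is constant. Thus $S(x,y)=(x,(1-\eta\ell)y-\eta c)$.
\end{proof}

The inner-product estimate in this proof is a nonlinear analogue of the Richard--Buzano refinement of Cauchy--Schwarz; see \citet[inequality (1.1)]{PR}. The next lemma is the argument of \citet{LSL} for minibatch SGD, modified to allow a map $\Psi_k$ before each update.

\begin{lemma}[Two coupled runs]\label{lem:runs}
Consider an algorithm with fixed $w_0$, output $w_K$, and rounds
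\[
u_k=\Psi_k(w_{k-1}),\qquad w_k=u_k-V_k(u_k;\xi_{j_k}),
\]
where the maps $\Psi_k$ and $V_k$ are determined by the training examples drawn. Suppose that $\Psi_k$ is $\rho_k$-Lipschitz for a constant $\rho_k$, and that so is the whole round $w_{k-1}\mapsto w_k$ for each fixed validation example. Put $P_k=\prod_{t=k+1}^K\rho_t$. Then the algorithm is stable with any weights
\[
b_k\ge P_k\Big(\E\,\frac1{m_1}\sum_{i=1}^{m_1}\|V_k(u_k;\xi_i)\|^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
We may assume that the $b_k$ are finite. Mark the run on $D^{(i)}$ with primes, and put
\[
I_k=\mathbf 1\{j_k=i\},\qquad G_k=P_k\|V_k(u_k;\xi_i)\|,\qquad G_k'=P_k\|V_k(u_k';\tilde\xi_i)\| .
\]
Since $i$ is uniform and independent of the unprimed run, $\E G_k^2\le b_k^2$. If $I_k=0$, the two runs apply the same map in round $k$. If $I_k=1$, they still apply the same $\Psi_k$, and we bound the two $V_k$ terms by their norms. In both cases
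\[
P_k\|w_k-w_k'\|\le P_{k-1}\|w_{k-1}-w_{k-1}'\|+I_k(G_k+G_k').
\]
Summing gives $\Delta\le Z+Z'$, where $Z=\sum_kI_kG_k$ and $Z'=\sum_kI_kG_k'$. Exchanging $\xi_i$ with $\tilde\xi_i$ shows that $Z$ and $Z'$ have the same law. So $\E\Delta\le2\E Z$ and $\E\Delta^2\le4\E Z^2$.

Condition on all the data, the training draws, $i$, and $j_1,\dots,j_{k-1}$. Then $G_k$ is fixed and $I_k$ is Bernoulli with mean $1/m_1$. Therefore, in
\[
Z=\sum_k\Big(I_k-\frac1{m_1}\Big)G_k+\frac1{m_1}\sum_kG_k,
\]
the terms of the first sum are centered and orthogonal, with second moments at most $b_k^2/m_1$. Applying Cauchy--Schwarz to the second sum, we obtain
\[
\E Z\le\frac1{m_1}\sum_kb_k,\qquad \E Z^2\le2\Big(\frac1{m_1}+\frac K{m_1^2}\Big)\sum_kb_k^2 .\qedhere
\]
\end{proof}

\section{Proofs for SSGD}\label{app:ssgd}

\begin{proof}[Proof of Theorem~\ref{thm:ssgd}]
Apply Lemma~\ref{lem:runs} with $\Psi_k$ the identity and $V_k=(\eta_x\nabla_xf,\eta_y\nabla_yg)$. By Lemma~\ref{lem:self}, it suffices to show that $\eta P_k\le a$. (The listing in \citet{Zhang} makes only $K-1$ updates. To cover it, take $V_K=0$.)

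(I) Put $s=\eta\ell$, $d=\eta(2\ell-\mu_f-\mu_g)$, $\hat f=\frac\ell2\|\cdot\|^2-f$ and $\hat g=\frac\ell2\|\cdot\|^2-g$. A round is the map $w\mapsto(1-s)w+\eta(\nabla_x\hat f,\nabla_y\hat g)$. We use the standard fact that a differentiable $\varphi$ is $\lambda$-smooth whenever $\varphi$ and $\frac\lambda2\|\cdot\|^2-\varphi$ are both convex \citep[Theorem~2.1.5]{Nes}. It shows that $\hat f$ is $(\ell-\mu_f)$-smooth and $\hat g$ is $(\ell-\mu_g)$-smooth. So a round is $(|1-s|+d)$-Lipschitz. Condition \eqref{eq:window1} reads $d\le\frac34-(1-s)^2$, whence
\[
|1-s|+d\le1-\big(|1-s|-\tfrac12\big)^2\le1 .
\]
Thus we may take $\rho_k=1$, and $\eta P_k=\eta\le C$.

(II) The map $V_k$ is $\sqrt2\eta\ell$-Lipschitz. With $\rho_k=1+\sqrt2\eta\ell$ we get $P_k\le e^{\sqrt2\eta\ell K}\le K^{c_1}$.
\end{proof}

\begin{proof}[Proof of the last two claims of Remark~\ref{rem:ssgd}]
For the counterexample, work on $\R^2$ with $w_0=(1,0)$ and $\eta_x=\eta_y=1$. Let $g=\frac12\|w\|^2$ and $f=\frac\xi2\|w\|^2$, where $\xi$ is uniform on $\{2,\,2.1\}$. Then $\mu_f=2$, $\ell_f=2.1$ and $\mu_g=\ell_g=1$, so \eqref{eq:window1} holds. The $y$-component stays at $0$, so we may take $L_g=0$. The $x$-component after $k$ rounds is $\prod_{t\le k}(1-\xi_{j_t})$.

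Put $\lambda=\E(1-\xi)^2=1.105$, fix $K$, and let $m_1\to\infty$. Repeated indices become negligible, so
\[
r_k\to1.025\,\lambda^{k-1},\qquad m_1\E\Delta^2\to K\lambda^{K-1}\,\E(\xi-\tilde\xi)^2=0.005\,K\lambda^{K-1}.
\]
The $l_2$ bound would make the last limit at most a constant times $\lambda^K$, which is false for large $K$.

Now suppose that $g$ is jointly $\mu_g$-strongly convex and that $\|\nabla g\|\le L_g$ at every possible output. Then any two outputs are within distance $2L_g/\mu_g$. Also $\Delta=0$ unless the index $i$ is drawn, which has probability at most $K/m_1$. This gives \eqref{eq:weights} with $b_k=L_g/\mu_g$.
\end{proof}

\section{Proof for TSGD}\label{app:tsgd}

\begin{proof}[Proof of Theorem~\ref{thm:tsgd}]
Apply Lemma~\ref{lem:runs} with $\Psi_k$ the inner loop and $V_k=(\eta_x\nabla_xf,0)$. Let $\rho_k$ be the product of the constants that Lemma~\ref{lem:step} gives for the $T+1$ steps of round $k$. Each factor is at least $1$, so $\rho_k$ also serves for $\Psi_k$. Since $\|\nabla_xf\|^2\le2\ell_ff$, it suffices to show that $\eta_xP_k\le a_k$, where $\eta_x$ is the outer step size of round $k$. In (I) and (II) we write $s=\eta\ell$.

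\medskip
(I) Put $d=\eta(\ell-\mu_f)+T\eta(\ell-\mu_g)\ge0$. Condition \eqref{eq:window2} reads
\[
(2s-1)^2+2(T^2-1)s^2+4d\le\frac{c_1\ln T}K .
\]
If $T\ge2$, then $T+1\le2(T^2-1)$, and so
\[
\rho_k^2\le\exp\big(d+(T+1)s^2\big)\le T^{c_1/K}.
\]
If $T=1$, the condition forces $s=\frac12$ and $\mu_f=\mu_g=\ell$, and the second claim of Lemma~\ref{lem:step} gives $\rho_k=1$. In both cases $P_k\le T^{c_1/2}$, and $\eta_x\le C_1$.

\medskip
(II) Take $\mu=0$. Since $1+s+s^2\le e^{\sqrt2s}$ and $T+1\le\sqrt2\,q$,
\[
\rho_k\le(1+s+s^2)^{(T+1)/2}\le e^{qs}\le T^{c_2/K}.
\]
Hence $P_k\le T^{c_2}$, and $\eta_x\le\frac{c_2\ln T}{qK\ell}$.

\medskip
(III) Take $\mu=-\ell$, which gives $\rho_k\le(1+c_4/k)^{T+1}$. We have $\eta_x\le\frac{c_4}{\ell k}$ and $\sum_{t=k+1}^K1/t\le\ln(K/k)$. The two bounds therefore follow from
\[
(1+s)^{T+1}\le e^{(T+1)s}\qquad\text{and}\qquad(1+s)^{T+1}\le\sqrt2\,e^{qs}\qquad(s\ge0).
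\]
To check the second inequality, put $n=T+1$. The function $n\ln(1+s)-qs$ is largest at $1+s=n/q$, where it is at most $(n-q)s=(n-q)^2/q$. This is less than $1/3$ for $T\ge3$, because $0<n-q<1$ and $q>3$. For $T=1$ and $T=2$ it equals $0.24\ldots$ and $0.26\ldots$ respectively. Finally, $e^{1/3}<\sqrt2$.
\end{proof}

\end{document}
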